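# Computation in Superposition Can Be Invisible in the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

A network computes in superposition when it evaluates more boolean gates than it has neurons. Existing constructions leave conspicuous structure in the weights, which suggests that the computation could be recovered from them. We show that this can fail completely. Every sparse boolean circuit of width $m$ and polynomial depth can be emulated by a fully connected ReLU network of width $m^{1/2+o(1)}$ whose weights no efficient test can distinguish from independent Gaussians. The biases do not depend on the circuit, and the exponent $1/2$ is optimal. The emulation is unconditional. Indistinguishability assumes the hardness of sparse parity with noise.

For circuits of small fan-out, we also cover an analyst who has data. Given all the weights and the true directions of every feature reachable from the data, the analyst cannot tell whether the rest of the circuit exists. Finally, we prove that truly random networks need width $m^{1-o(1)}$, so the hiding is necessarily computational.

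## 1 Introduction

One hope for mechanistic interpretability is that inspecting a network will reveal mechanisms that testing has never triggered. Superposition is an obstacle, since features need not correspond to neurons (Elhage et al., 2022). Dictionary learning addresses it for features that fire on the available data. Any other feature has to be found in the weights.

Hänni et al. (2024) give a model in which to ask whether this is possible. Their Theorem 8 emulates an $s$-sparse circuit of width $m$ at width $\tilde O(m^{2/3}s^2)$, using specially structured weights. Their Theorem 3 shows that a *random* layer already represents all pairwise ANDs of its inputs, whether or not anything uses them. Can one tell from the weights which of the available features are used, or even whether any are?

We prove that, in general, one cannot do so efficiently. Our starting point is the read-off vector in their Theorem 3, which is a product of signs of weights. For an AND of more inputs, this product is a sparse parity, and noisy sparse parities are believed to be pseudorandom. A layer can therefore read an AND from the preceding layer while appearing to be independent of it.

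- In Section 2, we define what it means for a network to look random, and which part of a circuit a dataset exposes.
- In Section 3, we turn the parity read-off into a compiler from circuits to networks. Error correction is built from the same read-offs, so it is hidden too.
- In Section 4, we show that the compiler hides everything the data does not expose, at $d^{2-o(1)}$ gates per layer of width $d$. We also show that truly random networks cannot have this capacity.

We close with implications for interpretability and the limits of the model.

## 2 Background and setup

### 2.1 Notation and conventions

**Asymptotics.** All limits are as $m\to\infty$. A quantity is *negligible* if it is $m^{-\omega(1)}$. Throughout, the depth $L$ is polynomial in $m$, the error satisfies $0<\varepsilon<1/2$, and both the sparsity $s$ and $1/\varepsilon$ are $m^{o(1)}$.

**Sparse boolean circuits.** A circuit $\mathcal C$ has layers $0,\dots,L$ of $m$ boolean features each. A feature in layer $l\ge1$ is a gate applied to at most two features in layer $l-1$. We write $b_u$ for the value of feature $u$. An input is *valid* if at most $s$ features are on in every layer.

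We call $\mathcal C$ *local* if every gate is off when its inputs are off, and every feature feeds at most $s$ gates. Section 4.2 treats circuits without these restrictions.

**Terms.** In a local circuit, a gate $g$ with inputs $u\neq v$ satisfies
$$b_g=c_1b_ub_u+c_2b_vb_v+c_3b_ub_v$$
for integers $|c_i|\le2$. A gate with one input needs only the first summand. We call the nonzero summands *terms*. Each has a target $g$, a coefficient, a left factor and a right factor. A feature is the left factor of at most $2s$ terms, and likewise on the right.

**Emulation.** We use the $\varepsilon$-linear representations of Hänni et al. A network *emulates* $\mathcal C$ if, under some affine embedding of the inputs, each feature is within $\varepsilon$ of an affine function of one layer's activations on every valid input. Output features must be read from the last layer.

### 2.2 Networks that look random

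Our networks consist of two-layer blocks $a\mapsto a'$ of width $d$:
$$h=\mathrm{ReLU}(\alpha Ua+\beta),\qquad a'=\mathrm{ReLU}\big(\Theta^{-1}Wh-\tfrac{\eta}{2}\mathbf 1\big).\tag{1}$$
Each block has its own $U,W\in\mathbb R^{d\times d}$ and $\beta\in\mathbb R^d$. The positive scalars $\alpha,\Theta,\eta$ are the same in every block and do not depend on the circuit's gates or wiring.

**Definition 1 (Gaussian network).** In the *Gaussian network* $\mathcal G$, all entries of all the $U$, $W$ and $\beta$ are independent standard Gaussians.

Two distributions are *indistinguishable* if every family of polynomial-size boolean circuits accepts them with probabilities that differ negligibly. Such tests read real parameters to polynomially many bits. Samplers work at sufficient polynomial precision to produce those bits with negligible statistical error.

For $x\in\mathbb R^n$ and $T\subseteq[n]$, write $\chi_T(x)=\prod_{t\in T}\operatorname{sign}(x_t)$.

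**Assumption (Sparse parity with noise).** Let $k\to\infty$ with $k\le\log n$, and let $T$ be a uniformly random $k$-subset of $[n]$. Draw $n^2$ independent samples $(x,\xi\chi_T(x))$, where $x$ is uniform in $\{\pm1\}^n$ and $\xi$ is an independent sign with mean $1/2$. These samples are indistinguishable from uniformly random bits.

This is the decision form of a much-studied learning problem (Feldman et al., 2009). The best known algorithms take time $n^{\Omega(k)}$; see Valiant (2015).

### 2.3 What data exposes

An analyst who knows some feature directions can activate them in new combinations and watch what fires next. The following definition allows for this.

**Definition 2 (Closed sets).** A set $V$ of features of a local circuit is *closed* if every term with both factors in $V$ has its target in $V$. The circuit $\mathcal C|_V$ is obtained by deleting every term with a factor outside $V$.

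Equivalently, turning on only features of $V$ in one layer can turn on only features of $V$ in the next. The empty set is closed. The features *reachable* from a dataset form the smallest closed set containing every input feature that occurs in it.

## 3 Universal ANDs as a hiding mechanism

We give proof sketches in the main text. Appendix A lists the parameters, and Appendix B contains the full proofs.

### 3.1 The read-off for an AND is a sparse parity

The first lemma extends the sign read-off of Hänni et al. to higher fan-in. Its error is multiplicative, so the expected read-off is exactly zero when one of the inputs is zero.

**Lemma 1 (Parity read-off).** *For each even $r\ge2$ there is a constant $\kappa_r$, with $|\kappa_r|\ge2^{-r}$, such that the following holds. Let $w\sim\mathcal N(0,I_d)$ and $\beta\sim\mathcal N(0,1)$ be independent. For every $a\in\mathbb R^d$, $\alpha>0$ and $T\subseteq[d]$ of size $r$,*
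$$\mathbb E\big[\chi_T(w)\,\mathrm{ReLU}(\alpha\langle w,a\rangle+\beta)\big]=(1+\theta)\,\kappa_r\alpha^r\prod_{t\in T}a_t,\qquad |\theta|\le\tfrac r2\alpha^2\|a\|_2^2 .$$

*Proof (sketch).* Averaging over $\beta$ smooths the ReLU. Averaging against the parity then takes an $r$-fold finite difference, which is close to an $r$th derivative at zero. ∎

### 3.2 Compiling a circuit into noisy parities

Each feature will activate several secret sets of $k$ neurons, called its *keys*. Here $k$ is even and grows slowly. A term reads the keys of its factors through Lemma 1 and activates the keys of its target.

Each term is implemented in $J$ copies, which dilutes accidental overlaps between keys. Each copy reads two keys from each factor. If the products of the activations on these keys are $X_1$ and $X_2$, the copy uses
$$X_1+X_2-X_1X_2=1-(1-X_1)(1-X_2).\tag{2}$$
This squares small errors near $1$, while the negative bias in (1) removes small errors near $0$.

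The compiler takes a local circuit and proceeds as follows. All random choices are independent.

**Step 1: keys.** Split $[d]$ into $Q=8sJ$ groups of size $n$, indexed by
$$q=(\text{side},\text{port},\text{copy},\text{twin})\in\{\mathrm{left},\mathrm{right}\}\times[2s]\times[J]\times\{1,2\}.$$
For every feature $u$ and group $q$, choose a uniform $k$-subset $T_{u,q}$ of that group. The *code* of $u$ is the union of these keys and has size $K=kQ$. The feature vector $\phi_u$ is its indicator. Let $\Phi_l$ be the matrix whose columns are the feature vectors of layer $l$.

**Step 2: ports.** For each feature and each side, choose a uniformly random injection into $[2s]$ from the terms having that feature on that side. A *copy* is a pair $(\tau,j)$ consisting of a term and an index $j\in[J]$. If $\tau$ has factors $u,v$ with ports $p,p'$, the copy owns the four keys
$$T_{u,(\mathrm{left},p,j,e)},\qquad T_{v,(\mathrm{right},p',j,e)}\qquad(e=1,2).$$
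These keys lie in different groups. No key has two owners.

**Step 3: random layers.** Draw every $U$ and $\beta$ as in $\mathcal G$. Split the $d$ neurons of each such layer into $9K$ classes of size $N=d/(9K)$. The classes are indexed by $(r,E,E')$, where $r\in[K]$ and $E,E'$ are nonempty subsets of $\{1,2\}$.

**Step 4: read-offs.** Consider a copy $(\tau,j)$ with coefficient $c$ and target $g$ in layer $l$, and a neuron $i$ of class $(r,E,E')$ in block $l$. Let $T$ be the union of the copy's left keys with $e\in E$ and right keys with $e\in E'$. Let $t$ be the $r$th smallest element of the code of $g$. Starting from $W=0$, add to $W_{ti}$ the *contribution*
$$\mu\,|\gamma|\,\xi\,\chi_T(U_i),\qquad \mu=\frac{(-1)^{|E|+|E'|}\,c\,\Theta\sqrt{2\pi}}{JN\,\kappa_{|T|}\,\alpha^{|T|}}.\tag{3}$$
Here $U_i$ is row $i$ of $U$, $\gamma$ is a fresh standard Gaussian, and $\xi$ is a fresh sign with mean $1/2$.

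**Step 5: padding.** The *load* of an entry of $W$ is the sum of $\mu^2$ over its contributions. Add to each entry a centered Gaussian of variance $\max(0,1-\text{load})$.

Call the resulting network $\mathcal M_{\mathcal C}$. Although a copy writes to $K$ rows of $W$, it uses a different set of columns for each. Thus each key is evaluated at most once on each row of $U$, as in the sparse parity problem.

## 4 MLPs that hide sparse boolean circuits

### 4.1 Weights reveal nothing beyond the reachable features

Write $\Phi_V=(\phi_u)_{u\in V}$.

**Theorem 2 (Invisible computation in superposition).** *For a local circuit $\mathcal C$ of width $m$ and depth $L$, the compiler runs in polynomial time and returns a network of depth $2L$ and width $d=m^{1/2+o(1)}$ with the following properties.*

1. ***Emulation.*** *Outside negligible probability, the following holds for all valid inputs $b$ simultaneously. On input $\Phi_0b$, the activation $a^{(l)}$ after block $l$ satisfies*
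$$\big|\langle\phi_u/K,\,a^{(l)}\rangle-b_u\big|<\varepsilon$$
*for every feature $u$ in layer $l$. The same holds when the network and circuit are started at an intermediate layer, from any state whose continuation is $s$-sparse.*

2. ***Hiding.*** *Under the sparse parity assumption, for every closed set $V$, the pair $(\mathcal M_{\mathcal C},\Phi_V)$ is indistinguishable from $(\mathcal M_{\mathcal C|_V},\Phi_V)$. In particular, $\mathcal M_{\mathcal C}$ alone is indistinguishable from $\mathcal G$.*

The last sentence of part 1 says that the features are causally used. If we overwrite a layer with the encoding of another state, the network follows the circuit from that state.

In part 2, the test may know both $\mathcal C$ and $V$. From $\Phi_V$ it can generate any input supported on $V$, compute activations and gradients, train autoencoders and perform interventions. None of this tells it whether the remaining terms are present.

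*Proof (sketch).* Suppose the activations vanish outside the active codes and are nearly correct on them. By Lemma 1 and (2), the expected preactivations of the next layer are much more accurate still. The fluctuations are smaller than the bias, so the same description holds one block later.

Each row of $W$ serves $m^{1+o(1)}/d$ gates, with $|\mu|\le m^{o(1)}/\sqrt d$. The loads are therefore below $1$ for a suitable $d=m^{1/2+o(1)}$.

For hiding, remove the keys outside $V$ one at a time, starting at the input. When a key is reached, every term that writes to it has already been removed. It then occurs only in noisy parity samples. Replacing their labels by random signs makes the contributions (3) exactly Gaussian, and the padding absorbs them. ∎

### 4.2 Arbitrary sparse circuits

Without data, the restriction to local circuits can be removed.

**Theorem 3 (Every sparse circuit has a random-looking emulation).** *Let $\mathcal C$ have width $m$ and depth $L$, with arbitrary gates of fan-in at most two and arbitrary fan-out. Given $\mathcal C$ and one valid input, one can sample in polynomial time a network of width $m^{1/2+o(1)}$ and depth $L\cdot\mathrm{polylog}(m)$ that emulates $\mathcal C$ outside negligible probability. Under the sparse parity assumption, it is indistinguishable from the Gaussian network of the same dimensions.*

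*Proof (sketch).* Replace each layer by a local circuit that lists the active features and looks up the gates they turn on. The lookups run in binary trees along which only a few paths are active. Then apply Theorem 2. ∎

### 4.3 Truly random networks cannot do this

**Theorem 4 (Lower bounds).** *For some $s=\mathrm{polylog}(m)$, there is a family of local circuits of width $m$ and polylogarithmic depth with the following properties. Both concern ReLU networks of depth $m^{o(1)}$ with arbitrary real parameters.*

1. *Some member requires width $m^{1/2-o(1)}$ to emulate.*
2. *For every constant $c>0$, any fixed network of width at most $m^{1-c}$ emulates only a negligible fraction of the family. This holds even if the embedding and read-offs are chosen separately for each member.*

*Proof (sketch).* Use lookup tables with $m^{1-o(1)}$ entries and count sign patterns. There are $d^2m^{o(1)}$ free parameters in part 1, and only $dm^{o(1)}$ in part 2. ∎

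By part 1, hiding costs nothing in the exponent. By part 2 and averaging, $\mathcal G$ has negligible probability of emulating a typical member of the family. Hence *any* correct compiler at our width and depth produces, for such a member, a distribution at total variation distance $1-o(1)$ from $\mathcal G$.

## 5 Related Work

Our circuit model, the notion of $\varepsilon$-linear representation and the pairwise sign read-off come from Hänni et al. (2024), who also proposed a nearly quadratic capacity. Adler and Shavit (2024) obtained width $O(\sqrt m\log m)$ for $m$ pairwise ANDs at constant sparsity, together with a nearly matching lower bound by counting. The exponent $1/2$ is theirs. Neither paper hides the computation. Shi et al. (2026) survey later work. Summing outer products of sparse codes goes back to associative memories (Willshaw et al., 1969).

The closest hiding results concern backdoors. Goldwasser et al. (2022) plant triggers that are undetectable from the weights in random Fourier feature models and in random ReLU networks with one hidden layer. Bogdanov, Rosen and Vafa hide near-collisions in a Gaussian first layer. Draguns et al. (2024) compile cryptographic circuits into transformers, making a behavior hard to elicit without making the added weights look random. Here an arbitrary deep sparse circuit is hidden, all the weight matrices are jointly pseudorandom, and there are nearly as many hidden gates as weights.

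Truly random networks can also be given new tasks through their inputs (Englert and Lazić, 2022; Liu et al., 2026). Theorem 4 shows that, for MLPs, this cannot reach the capacity of Theorem 2.

The layer-by-layer removal of secret keys follows the security proof for Yao's garbled circuits (Lindell and Pinkas, 2009). Pseudorandomness from hard learning problems goes back to Blum et al. (1993). Our contribution is to make a random ReLU layer perform the decryption, with all the encrypted gates superposed in one Gaussian-looking matrix. The counting in Theorem 4 follows Bartlett et al. (2019).

## 6 Discussion

### 6.1 Summary

Under the sparse parity assumption, a network can compute in superposition at nearly full capacity while its weights pass every efficient test of being Gaussian noise. Its features are nevertheless sparse, linearly represented and causally used.

### 6.2 Practical Takeaways for Mechanistic Interpretability

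**Dormant mechanisms.** A mechanism outside a closed set can be switched on by an unseen input feature, read visible features and overwrite visible outputs. By Theorem 2, a complete and correct account of the visible circuit does not help to detect it. Any efficient method guaranteed to enumerate a network's features must assume more than sparsity and linear representation.

**Apparent noise.** Efficiently computable statistics of our weights, including spectra and correlations between layers, behave as they do for Gaussian matrices. Such statistics cannot by themselves justify treating part of a network as noise.

**Used and unused features.** A random layer represents superpolynomially many ANDs of $k$ neurons, and the next layer reads only polynomially many. The abundance of unused features is what conceals the used ones.

### 6.3 Limitations and future work

These networks are constructed deliberately. We do not show that gradient descent produces them, and properties of training may rule them out.

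Every second layer has a fixed negative bias, both in our networks and in $\mathcal G$. Rescaling layers gives any desired weight variances, but it does not remove this bias. We leave the case of zero biases open.

We also require $s=m^{o(1)}$, and the factor hidden in the width is far too large for practical use. Finally, hiding in the presence of data is proved only for local circuits, because the reduction in Theorem 3 shares lookup machinery between features.

## Impact Statement

The construction could in principle conceal unwanted behavior in a model, although its constants make it impractical. Its purpose is to clarify which assumptions an audit of model weights needs.

## A Mathematical definitions

Put $\rho=\lceil sk\log(m)/\varepsilon\rceil$. Choose an even $k\to\infty$ slowly enough that $\rho^{k^2}=m^{o(1)}$. This is possible because $s/\varepsilon=m^{o(1)}$. If $s/\varepsilon$ is polylogarithmic, one may take $k\approx(\log m)^{1/3}$.

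| Symbol | Value | Role |
|---|---|---|
| $\eta$ | $\rho^{-4}$ | activation error |
| $J$ | $\rho^{6k}$ | copies of each term |
| $Q$ | $8sJ$ | keys per feature |
| $K$ | $kQ$ | neurons per code |
| $d$ | least multiple of $9K$ that is at least $\rho^{18k^2}\sqrt m$ | width |
| $n$ | $d/Q$ | group size |
| $N$ | $d/(9K)$ | class size |
| $\alpha$ | $\rho^{-4k}$ | scale of $U$ |
| $\Theta$ | $\rho^{6k}\sqrt d$ | inverse scale of $W$ |

We take $m$, and hence $k$ and $\rho$, sufficiently large. Then $K\le\rho^{6k+1}$, both $d$ and $n$ equal $m^{1/2+o(1)}$, $d\le n^2$, and $k\le\log n$.

## B Precise statements and proofs of theorems

### B.1 The parity read-off

*Proof of Lemma 1.* Let $\nu$ be the standard Gaussian density, and put $\psi(z)=\mathbb E_\beta\,\mathrm{ReLU}(z+\beta)$. Then $\psi''=\nu$. For smooth $F$ and $\lambda$ uniform on $[-1,1]$,
$$\tfrac12\big(F(z+x)-F(z-x)\big)=x\,\mathbb E F'(z+\lambda x).$$
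Apply this identity once for the sign of each $w_t$ with $t\in T$. The expectation in the lemma becomes
$$\alpha^r\prod_{t\in T}a_t\cdot\mathbb E\Big[\nu^{(r-2)}(Z)\prod_{t\in T}|w_t|\Big],\qquad Z=\alpha\sum_{t\in T}\lambda_ta_t|w_t|+\alpha\sum_{t\notin T}a_tw_t,$$
with independent uniform $\lambda_t$.

Since $r$ is even,
$$\nu^{(r-2)}(z)=\frac{(-1)^{r/2-1}}{2\pi}\int\omega^{r-2}e^{-\omega^2/2}\cos(\omega z)\,d\omega .$$
The inequality $1-\cos x\le x^2/2$ gives
$$\big|\nu^{(r-2)}(z)/\nu^{(r-2)}(0)-1\big|\le(r-1)z^2/2.$$

Under the probability measure weighted by $\prod_{t\in T}|w_t|$, the summands of $Z$ remain independent and centered. Since $\mathbb E\lambda_t^2=1/3$ and $\mathbb E|w_t|^3/\mathbb E|w_t|=2$, the weighted second moment of $Z$ is at most $\alpha^2\|a\|_2^2$.

The formula follows with $\kappa_r=(2/\pi)^{r/2}\nu^{(r-2)}(0)$. Finally, $|\nu^{(r-2)}(0)|\ge(2\pi)^{-1/2}$, so $|\kappa_r|\ge2^{-r}$. ∎

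### B.2 Random codes

Let $S$ be a set of at most $s$ features in one layer. A key of that layer is *covered* if it is contained in the union of the codes of $S$. A group is *bad for $S$* if it contains two intersecting keys of different features in $S$, or a covered key of a feature outside $S$.

**Lemma 5.** *Outside negligible probability over the keys, the following hold in every layer.*

1. *The codes of any two features share fewer than $k$ neurons. In particular, all keys are distinct.*
2. *For every $S$, fewer than $sk$ groups are bad.*
3. *Every entry of $W$ has load at most $1/2$.*

*Proof.* (1) Any fixed $k$ neurons all lie in a random code with probability at most $(k/n)^k$. Two codes therefore share $k$ neurons with probability at most $(Kk/n)^k\le m^{-k/3}$. Take a union bound over pairs and layers.

(2) Fix $S$. Groups are bad independently, each with probability at most
$$s^2k^2/n+m(sk/n)^k\le m^{-1/3}.$$
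So $sk$ or more are bad with probability at most $(Qm^{-1/3})^{sk}\le m^{-sk/4}$. There are at most $(L+1)(m+1)^s$ choices of layer and $S$. Since $k\to\infty$, the union bound is negligible.

(3) We have $JN=d/(72sk)$ and $|T|\le4k$. Hence (3) gives
$$|\mu|\le O(sk)\,2^{4k}\rho^{16k^2+6k}/\sqrt d\le\rho^{17k^2}/\sqrt d .$$
The number of codes containing a given neuron is binomial with mean $mK/d=m^{1/2-o(1)}$. By the Chernoff bound, all these numbers are at most $2mK/d$ outside negligible probability. A gate makes at most $3J$ contributions to one entry. Every load is therefore at most
$$6JK\rho^{34k^2}m/d^2\le6JK\rho^{-2k^2}\le1/2.\qquad∎$$

### B.3 Emulation and error correction

Fix keys satisfying Lemma 5, and fix the ports. The blocks are then independent. Say that $a$ *encodes* a state $b$ of layer $l$ if
$$\|a-\Phi_lb\|_\infty\le\eta\qquad\text{and}\qquad \operatorname{supp}a\subseteq\operatorname{supp}\Phi_lb.$$

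**Lemma 6 (One block).** *Let $b$ be an $s$-sparse state of layer $l-1$, let $b'$ be the next state of the circuit, and fix a vector $a$ encoding $b$. With probability at least $1-de^{-\rho^2}$ over block $l$, its output $a'$ encodes $b'$.*

*Proof.* Put $z=Wh/\Theta$. We bound the mean and fluctuation of each $z_t$. The hypothesis gives $\|a\|_\infty\le s+1$ and
$$\alpha^2\|a\|_2^2\le\alpha^2sK(s+1)^2\le\rho^{4-2k}.$$

**The mean.** The padding has mean zero, and $\mathbb E[|\gamma|\xi]=1/\sqrt{2\pi}$. Lemma 1 and (3) give
$$\mathbb Ez_t=\sum_{\tau}\frac{c_\tau}{J}\sum_{j=1}^JY_{\tau,j},\qquad Y_{\tau,j}=\sum_{E,E'}(-1)^{|E|+|E'|}(1+\theta_T)\prod_{t'\in T}a_{t'},$$
where $|\theta_T|\le2k\rho^{4-2k}$. The sum runs over terms whose target has $t$ in its code. Replacing each $Y_{\tau,j}$ by the product $b_ub_v$ of the term's factors gives exactly $(\Phi_lb')_t$.

Let $S=\operatorname{supp}b$. Call a copy *irregular* if it owns a covered key in a bad group. In a regular copy, every key of an inactive factor contains a zero coordinate of $a$. Every key of an active factor has all its coordinates within $\eta$ of $1$. There are three cases.

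*Regular copies with an inactive factor.* Each of the nine sets $T$ contains a key of that factor. Hence $Y_{\tau,j}=0=b_ub_v$.

*Regular copies with both factors active.* Let $X_1,X_2,X_1',X_2'$ be the products of $a$ over the four keys. Each is $1+O(k\eta)$. Without the errors $\theta_T$, the sum defining $Y_{\tau,j}$ is
$$\big[1-(1-X_1)(1-X_2)\big]\big[1-(1-X_1')(1-X_2')\big].$$
Thus $Y_{\tau,j}=1+O(k^2\eta^2+k\rho^{4-2k})$. At most $2s^2$ terms have both factors active. Their total error is
$$O\big(s^2k^2\eta^2+s^2k\rho^{4-2k}\big)=o(\eta).$$

*Irregular copies.* The codes of $S$ occupy at most $sk$ neurons of each group. Since keys are distinct, a group contains at most $\binom{sk}{k}\le(es)^k$ covered keys. Each key has at most one owner, so there are at most $sk(es)^k$ irregular copies. Their total error is
$$O\big(sk(es)^k(s+1)^{4k}/J\big)=O(\rho^{1-k})=o(\eta).$$

Together, these cases give $|\mathbb Ez_t-(\Phi_lb')_t|\le\eta/4$.

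**The fluctuation.** The variables $W_{ti}h_i$ are independent across $i$. Put $P=\rho^2$. Summing over the contributions to one entry, write
$$W_{ti}=\frac1{\sqrt{2\pi}}\sum\mu\,\chi_T(U_i)+\sum\mu\,\chi_T(U_i)\Big(|\gamma|\xi-\frac1{\sqrt{2\pi}}\Big)+\text{padding}.$$

The sets $T$ in these sums are distinct, because $T$ determines its keys and hence its copy. The first sum is therefore a polynomial of degree at most $4k$ in uniform signs, with $L^2$ norm at most $1$ by the load bound. By Fact 1 in Appendix C, its $L^{2P}$ norm is at most $(2P)^{2k}$.

Given $U_i$, the remaining summands are independent, centered and subgaussian, with total variance proxy $O(1)$. Their sum has $L^{2P}$ norm $O(\sqrt P)$. The same bound holds for $h_i$, the positive part of a centered Gaussian of variance at most $2$.

Cauchy–Schwarz and Fact 2 now give
$$\|z_t-\mathbb Ez_t\|_{L^P}\le O\big(\sqrt d\,(2P)^{2k+1}\big)/\Theta\le\rho^{-k}\le\frac{\eta}{4e}.$$
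By Markov's inequality, $|z_t-\mathbb Ez_t|\le\eta/4$ except with probability $e^{-P}$.

**Thresholding.** With the stated probability, $\|z-\Phi_lb'\|_\infty\le\eta/2$. Subtracting $\eta/2$ and applying ReLU gives exactly zero wherever $\Phi_lb'$ is zero. Elsewhere the error is at most $\eta$. ∎

*Proof of Theorem 2, part 1.* Fix a starting layer and a state whose continuation is $s$-sparse. The activation entering a block is independent of that block's parameters, so Lemma 6 applies inductively.

There are at most $(L+1)(m+1)^s$ starting points. The total failure probability in Lemma 6 is thus $\exp(O(s\log m)-\rho^2)$, which is negligible.

If $a$ encodes an $s$-sparse state $b$, Lemma 5(1) gives
$$|\langle\phi_u/K,a\rangle-b_u|\le\eta+sk/K<\varepsilon .$$
The width and running time follow from Appendix A and the construction. ∎

### B.4 Hiding

Let $\delta$ be the probability that some load exceeds $1/2$. It is negligible by Lemma 5. The next reduction is unconditional.

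**Lemma 7.** *Suppose a test distinguishes $(\mathcal M_{\mathcal C},\Phi_V)$ from $(\mathcal M_{\mathcal C|_V},\Phi_V)$ with advantage $\Delta$, where $V$ is closed. Then a test with polynomial overhead distinguishes $d$ noisy samples of a random $k$-sparse parity in dimension $n$ from uniform samples, with advantage at least $\Delta/(LmQ)-\delta$.*

*Proof.* List the keys of the features outside $V$ in layers $0,\dots,L-1$ as $T_1,\dots,T_M$, in order of increasing layer. Then $M\le LmQ$.

Define $H_x$ by running the compiler while omitting every contribution whose set $T$ is built using one of $T_1,\dots,T_x$. Compute loads and padding from the remaining contributions, and output the network together with $\Phi_V$.

The distribution $H_0$ is $(\mathcal M_{\mathcal C},\Phi_V)$. Every contribution uses a key from each factor of its term, so $H_M$ omits exactly the terms with a factor outside $V$. A uniform injection remains uniform when restricted to a subset. Therefore $H_M$ is $(\mathcal M_{\mathcal C|_V},\Phi_V)$.

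For some $x$, the test distinguishes $H_{x-1}$ from $H_x$ with advantage at least $\Delta/M$. Write $T_x=T_{u,q}$, with $u$ in layer $l$. This key could enter $H_{x-1}$ in two ways.

- It determines rows to which terms with target $u$ write. Since $u\notin V$ and $V$ is closed, each such term has a factor outside $V$ in layer $l-1$. All keys of that factor precede $T_x$, so all these contributions have already been omitted.
- It occurs in parities in block $l+1$. Since it has at most one owner, it occurs in at most one contribution for each row $U_i$.

The coefficients $\mu$, the loads and $\Phi_V$ in $H_{x-1}$ do not depend on its value.

Given samples $(x_i,y_i)_{i\le d}$, proceed as follows. In block $l+1$, use $x_i$ as the signs of $U_i$ on group $q$, with independent half-normal magnitudes. In a remaining contribution that involves $T_x$ and $U_i$, replace $\xi\chi_T(U_i)$ by $y_i$ times the parities of its other keys. Sample everything else as in $H_{x-1}$. This does not require knowing $T_x$.

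If the samples are noisy parities of a uniform secret, the output has exactly the distribution $H_{x-1}$.

If the labels are uniform, each modified contribution is $\mu|\gamma|$ times its own independent uniform sign. These contributions are independent $\mathcal N(0,\mu^2)$ variables, independent also of $U$. When an entry's load is at most $1$, adding them to its padding gives exactly the padding prescribed by $H_x$. Omitting contributions only reduces loads, so the output is within total variation distance $\delta$ of $H_x$. Running the given test proves the lemma. ∎

*Proof of Theorem 2, part 2.* We have $d\le n^2$, $n=m^{1/2+o(1)}$, and $k\to\infty$ with $k\le\log n$. Since $LmQ$ is polynomial and $\delta$ is negligible, the assumption and Lemma 7 force $\Delta$ to be negligible.

If $V=\varnothing$, then $\mathcal C|_V$ has no terms. Its matrices $W$ consist entirely of padding, so $\mathcal M_{\mathcal C|_V}$ has distribution $\mathcal G$. ∎

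### B.5 Reducing fan-out

Call a quantity *small* if it is $(s\log m)^{O(1)}$. A *module* is a layered circuit of small size, polylogarithmic depth and fan-out two, in which every gate is off when its inputs are off.

Suppose $F(0)=0$ and $F$ has a circuit of small size and polylogarithmic depth. Then $F$ has a module. To obtain it, XOR each gate with its value on the zero input and adjust the gates that read it. Then copy signals through binary trees and pad with identity gates. Sorting networks thus give modules for compacting small lists and for taking their symmetric differences. Empty list slots are encoded by zeros.

**Lemma 8 (Sparse lookup).** *Consider a table with $M\le2m$ entries, $O(\log m)$-bit addresses and values of small length. It can be queried by a layered circuit of fan-out two whose gates are off when their inputs are off. The width is $M$ times a small factor, the depth is polylogarithmic, and the number of active gates per layer is small.*

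*Proof.* A query consists of an address and a flag. Place a module at each node of the binary prefix tree of the stored addresses. It forwards a flagged query to the child specified by the next address bit, or drops the query if there is no such child. A leaf that receives the query outputs its value. A binary tree of bitwise ORs collects the result.

Each level contains at most $M$ modules, and at most one of them receives a nonzero input. ∎

*Proof of Theorem 3.* XOR every feature with its value on the given valid input. Now every gate is off when its inputs are off, and every originally valid input has sparsity at most $s'=2s$. This changes embeddings and read-offs only affinely.

Working forward through the layers, merge gates that are identical functions of the preceding layer. Merged gates share a read-off.

Fix a layer, and write its gates as multilinear polynomials over $\mathbb F_2$. None has a constant term. Let $\Lambda(u)$ list the gates containing the monomial $b_u$, and let $\Lambda(u,v)$ list those containing $b_ub_v$. If $S$ is the active set in the preceding layer, the active gates are the symmetric difference of these lists over the elements and pairs of $S$.

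Since the gates are distinct, $|\Lambda(u,v)|\le4$, and at most $m$ pairs have nonempty lists. Suppose $u\in S$ on some valid input. A gate in $\Lambda(u)$ either fires or depends on another element of $S$. There are at most $s'$ gates of the first kind and $4s'$ of the second. Lists longer than $5s'$ are therefore never needed. Discarding them leaves a table with at most $2m$ entries, each of small length.

Simulate the layer in four stages.

1. A binary tree of compaction modules converts the indicator of $S$ into a list with $s'$ slots.
2. Each slot and each pair of slots queries its own copy of the table, using Lemma 8.
3. One module takes the symmetric difference of the answers, giving at most $s'$ indices.
4. Each index travels down its own binary tree with $m$ leaves. Taking the OR of corresponding leaves gives the next layer's indicator vector.

On valid inputs, only a small number of modules at each level receive nonzero inputs. The resulting circuit is local, with small sparsity, width $m^{1+o(1)}$ and depth $L\cdot\mathrm{polylog}(m)$. Pad it so that these dimensions depend only on $m,s,L$, and apply Theorem 2. ∎

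### B.6 Lower bounds

*Proof of Theorem 4.* By Lemma 8, there is an $\ell$ with $2^\ell=m/\mathrm{polylog}(m)$ such that every $f:\{0,1\}^\ell\to\{0,1\}$ has a local circuit of width $m$, with polylogarithmic depth and sparsity. Its input consists of $\ell$ bits and a flag set to $1$. These $2^{2^\ell}$ circuits form the family.

Consider networks of width $d\le m$ and depth $H=m^{o(1)}$. Suppose $p$ parameters are free, counting the embedding and output read-off.

Fix the activation patterns of the first $h-1$ layers on all $2^\ell$ inputs. The at most $d2^\ell$ preactivations of layer $h$ are then polynomials of degree at most $H+2$ in the free parameters. By Fact 3, they have at most $m^{O(p)}$ patterns. The same bound applies to the output read-off thresholded at $1/2$. Multiplying over layers, at most $m^{O(pH)}$ functions can be emulated.

For part 1, $p=O(Hd^2+\ell d)$. Emulating every function requires $pH\log m=\Omega(2^\ell)$, so $d\ge m^{1/2-o(1)}$.

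For part 2, only the embedding and read-off are free, so $p=O(\ell d)$. At most $\exp(m^{1-c+o(1)})$ functions are emulated, which is a negligible fraction of $2^{2^\ell}$. ∎

## C Statistical Tools

**Fact 1 (Hypercontractivity; O'Donnell, 2014, Chapter 9).** If $F$ is a polynomial of degree at most $r$ in independent uniform signs and $p\ge2$, then
$$\|F\|_{L^p}\le(p-1)^{r/2}\|F\|_{L^2}.$$

**Fact 2 (Independent sums).** If $X_1,\dots,X_d$ are independent and $p\ge2$, then
$$\Big\|\sum_i(X_i-\mathbb EX_i)\Big\|_{L^p}\le2\sqrt{pd}\,\max_i\|X_i\|_{L^p}.$$
Indeed, symmetrization and Khintchine's inequality bound the left side by $2\sqrt p\,\|\sum_iX_i^2\|_{L^{p/2}}^{1/2}$. The triangle inequality in $L^{p/2}$ finishes the proof.

**Fact 3 (Sign patterns; Warren, 1968; see also Bartlett et al., 2019).** Let $F_1,\dots,F_M$ be real polynomials of degree at most $r\ge1$ in $p$ variables. The vector $(\mathbf 1[F_i>0])_{i\le M}$ takes at most $(CMr)^p$ values, where $C$ is an absolute constant.
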